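\documentclass[graybox]{svmult}

\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\newtheorem{assumption}{Assumption}
\newcommand{\Oj}{\Omega_{j}}
\newcommand{\Ot}{\widetilde{\Omega}_{j}}

\begin{document}

\title*{A short convergence proof for a two-level Schwarz method for Helmholtz
problems with a stable spectral coarse space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short convergence proof for two-level ORAS}
\institute{}

\maketitle

\abstract{
    Parolin and Nataf~\cite{Parolin2025}, following the matrix analysis
    of~\cite{Nataf2025}, studied a two-level Schwarz method for heterogeneous
    Helmholtz problems whose coarse space comes from eigenproblems on extended
    subdomains; related methods appear in~\cite{Hu2025,Ma2025b}.
    When the global and local problems are well-posed and the coarse problem is
    stable with constant \(\sigma\), they showed that each iteration multiplies
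    the energy norm of the error by at most \(\sigma\sqrt{k_{0}k_{1}\tau}\).
    Here \(\tau\) is the eigenvalue threshold and \(k_{0},k_{1}\) measure the
    overlap.
    We give a simpler proof, with the same hypotheses and the same rate.
    One application of the product rule replaces the Caccioppoli inequality,
    and one test function replaces the local spectral projections and the
    oblique coarse projection.
}

\section{One-level Optimized Restricted Additive Schwarz iteration}
\label{sec:one}

\noindent
\textbf{Model problem.}
We work in the setting of~\cite{Parolin2025}, and make explicit the usual
conventions under which traces and energy norms make sense.
The domain \(\Omega\subset\mathbb{R}^{d}\), \(d\leq3\), is bounded and
Lipschitz, \(\omega>0\), and \(\mu,\nu\in L^{\infty}(\Omega)\) are real and
bounded below by a positive constant.
For \(D\subset\Omega\) we write
\begin{align*}
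    a_{D}(v,w)
    &:= (\mu\nabla v,\nabla w)_{D}-\omega^{2}(\nu v,w)_{D}
        -\imath\omega(v,w)_{\partial D\cap\partial\Omega},\\
    c_{D}(v,w)
    &:= (\mu\nabla v,\nabla w)_{D}+\omega^{2}(\nu v,w)_{D},
    \qquad \|v\|_{D}^{2}:=c_{D}(v,v).
\end{align*}
Parentheses denote \(L^{2}\) inner products, and restrictions to subsets are
left implicit.
Orthogonality and adjoints in \(H^{1}\) spaces always refer to the inner
products \(c_{D}\).
Given \(f\in L^{2}(\Omega)\) and \(g\in L^{2}(\partial\Omega)\), the Helmholtz
solution \(u\in H^{1}(\Omega)\) satisfies
\begin{equation}\label{eq:model}
    a_{\Omega}(u,w)=l(w):=(f,w)_{\Omega}+(g,w)_{\partial\Omega},
    \qquad\forall w\in H^{1}(\Omega).
\end{equation}

\smallskip
\noindent
\textbf{One-level algorithm.}
For \(j=1,\ldots,J\), let \(\Oj\subset\Ot\subset\Omega\) be Lipschitz
subdomains and let \(\Gamma_{j}:=\partial\Oj\setminus\partial\Omega\).
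The weights \(\chi_{j}\in W^{1,\infty}(\Oj)\) are non-negative, vanish on
\(\Gamma_{j}\), and sum to one in \(\Omega\) once extended by zero.
The bounded extension operator \(E_{j}:H^{1}(\Oj)\to H^{1}(\Omega)\) produces
functions that vanish outside \(\Ot\), and it extends every product
\(\chi_{j}w\) by zero.
The local impedance form is
\[
    b_{j}(v,w):=a_{\Oj}(v,w)-\imath\omega(v,w)_{\Gamma_{j}}.
\]
As in~\cite{Parolin2025}, the setting includes the well-posedness of the
problems associated with \(a_{\Omega}\) on \(H^{1}(\Omega)\) and with \(b_{j}\)
on \(H^{1}(\Oj)\).
It is needed to define \(u\) and the iteration, and it follows from the Fredholm
alternative whenever unique continuation holds.

From an approximation \(u^{n}\in H^{1}(\Omega)\), the Optimized Restricted
Additive Schwarz (ORAS) step computes \(v_{j}\in H^{1}(\Oj)\) such that
\begin{equation}\label{eq:local}
    b_{j}(v_{j},w)=l(E_{j}w)-a_{\Omega}(u^{n},E_{j}w),
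    \qquad\forall w\in H^{1}(\Oj),
\end{equation}
and returns \(u^{n+1/2}:=u^{n}+\sum_{j}E_{j}\chi_{j}v_{j}\).

\smallskip
\noindent
\textbf{One-level error.}
Following~\cite{Parolin2025}, define the bounded operator
\(R_{j}:H^{1}(\Ot)\to H^{1}(\Oj)\) by
\begin{equation}\label{eq:R}
    b_{j}(R_{j}y,w)=b_{j}(y,w)-a_{\Ot}(y,E_{j}w),
    \qquad\forall w\in H^{1}(\Oj),
\end{equation}
and put \(K_{j}:=E_{j}\chi_{j}R_{j}:H^{1}(\Ot)\to H^{1}(\Omega)\).
With \(e^{n}:=u-u^{n}\), the right-hand side of~\eqref{eq:local} equals
\(a_{\Ot}(e^{n},E_{j}w)\), so \(e^{n}-v_{j}=R_{j}e^{n}\) in \(\Oj\).
Multiplying by \(\chi_{j}\) and summing gives
\begin{equation}\label{eq:error}
    u-u^{n+1/2}=\textstyle\sum_{j}K_{j}e^{n}.
\end{equation}

\smallskip
\noindent
\textbf{Overlap constants.}
The rate in~\cite{Parolin2025} is expressed with
\[
    k_{0}:=\sup_{w_{j}\in H^{1}_{0}(\Oj)}
    \frac{\|\sum_{j}E_{j}w_{j}\|_{\Omega}^{2}}{\sum_{j}\|w_{j}\|_{\Oj}^{2}},
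    \qquad
    k_{1}:=\sup_{w\in H^{1}(\Omega)}
    \frac{\sum_{j}\|w\|_{\Ot}^{2}}{\|w\|_{\Omega}^{2}},
\]
where zero denominators are excluded.
(By continuity, requiring every \(w_{j}\) to be non-zero gives the same
\(k_{0}\).)
We only use that no point lies in more than \(k_{0}\) of the open sets
\(D_{j}:=\{\chi_{j}>0\}\subset\Oj\).
Indeed, if \(m\) of them meet, take a smooth \(\varphi\neq0\) with compact
support in their intersection.
For these \(m\) indices, \(w_{j}:=\varphi=\chi_{j}(\varphi/\chi_{j})\) is
extended by zero.
With \(w_{j}:=0\) for the others, the first quotient equals \(m\).
Consequently,
\begin{equation}\label{eq:overlap}
    \textstyle\sum_{j}\|w\|_{D_{j}}^{2}\leq k_{0}\|w\|_{\Omega}^{2},
    \qquad
    \textstyle\sum_{j}\|w\|_{\Ot}^{2}\leq k_{1}\|w\|_{\Omega}^{2},
    \qquad\forall w\in H^{1}(\Omega).
\end{equation}

\section{Two-level ORAS iteration}

\noindent
\textbf{Local eigenproblem.}
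The extended generalized eigenproblem of~\cite{Parolin2025} asks for
\(0\neq\phi\in H^{1}(\Ot)\) and \(\lambda\in\mathbb{R}\) such that
\begin{equation}\label{eq:gevp}
    c_{\Oj}(\chi_{j}R_{j}\phi,\chi_{j}R_{j}y)=\lambda\,c_{\Ot}(\phi,y),
    \qquad\forall y\in H^{1}(\Ot).
\end{equation}
In operator form, this is \(K_{j}^{*}K_{j}\phi=\lambda\phi\).
The next statement is obtained in~\cite[Prop.~1]{Parolin2025} from a Caccioppoli
inequality.
We instead commute \(\chi_{j}\) with the local form, a device used to estimate
local solves in~\cite{Graham2020} and~\cite[Lem.~3.4]{Galkowski2025}.

\begin{proposition}\label{prop:compact}
    In the setting of Section~\ref{sec:one}, each \(K_{j}\) is compact.
\end{proposition}
\begin{proof}
    Let \(v=R_{j}y\) and \(w\in H^{1}(\Oj)\).
    The function \(\chi_{j}w\) vanishes on \(\Gamma_{j}\) and is extended by
    zero.
    For this test function, the two terms on the right of~\eqref{eq:R} are
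    therefore equal, and \(b_{j}(v,\chi_{j}w)=0\).
    Hence, by the product rule,
    \begin{equation}\label{eq:commutator}
    \begin{aligned}
        b_{j}(\chi_{j}v,w)
        &=b_{j}(\chi_{j}v,w)-b_{j}(v,\chi_{j}w)\\
        &=(\mu v\nabla\chi_{j},\nabla w)_{\Oj}
         -(\mu\nabla v,w\nabla\chi_{j})_{\Oj}.
    \end{aligned}
    \end{equation}
    Let \(B\) and \(M\) be the operators on \(H^{1}(\Oj)\) that represent, for
    \(c_{\Oj}\), the forms \(b_{j}\) and
    \((v,w)\mapsto(\mu v\nabla\chi_{j},\nabla w)_{\Oj}\).
    Local well-posedness means that \(B\) has a bounded inverse,
    so~\eqref{eq:commutator} gives
    \begin{equation}\label{eq:factor}
        K_{j}=E_{j}B^{-1}(M-M^{*})R_{j}.
    \end{equation}
    Since \(\|Mw\|_{\Oj}\leq C\|w\|_{L^{2}(\Oj)}\) and the embedding
    \(H^{1}(\Oj)\subset L^{2}(\Oj)\) is compact (Rellich's theorem), \(M\) is
    compact.
    So are \(M^{*}\) and \(K_{j}\).
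\end{proof}

\noindent
\textbf{Coarse space.}
Fix \(\tau>0\), let \(X_{j}\) be the span of the eigenvectors
of~\eqref{eq:gevp} with \(\lambda>\tau\), and set
\[
    U_{\tau}:=\textstyle\sum_{j}K_{j}X_{j}\subset H^{1}(\Omega).
\]
By the spectral theorem, the compact self-adjoint operator \(K_{j}^{*}K_{j}\)
has an orthonormal basis of eigenvectors, only finitely many of which have
\(\lambda>\tau\).
Thus \(U_{\tau}\) has finite dimension, and expansion in this basis gives
\begin{equation}\label{eq:tail}
    \|K_{j}y\|_{\Omega}^{2}=c_{\Ot}(K_{j}^{*}K_{j}y,y)
    \leq\tau\|y\|_{\Ot}^{2},
    \qquad\forall y\perp X_{j}.
\end{equation}

\smallskip
\noindent
\textbf{Two-level algorithm.}
The ORAS step is followed by a Galerkin correction: the next iterate is
determined by
\begin{equation}\label{eq:twolevel}
    u^{n+1}\in u^{n+1/2}+U_{\tau},
    \qquad
    a_{\Omega}(u^{n+1},w)=l(w),\quad\forall w\in U_{\tau}.
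\end{equation}
This makes sense under the hypothesis of~\cite{Parolin2025}, which we need only
for the chosen value of \(\tau\).

\begin{assumption}\label{hyp:coarse}
    There is \(\sigma>0\) with the following property.
    For every continuous anti-linear form \(L\) on \(H^{1}(\Omega)\), exactly one
    \(z_{0}\in U_{\tau}\) satisfies \(a_{\Omega}(z_{0},\cdot)=L\) on
    \(U_{\tau}\), and
    \[
        \|z-z_{0}\|_{\Omega}\leq\sigma\|z\|_{\Omega},
    \]
    where \(z\in H^{1}(\Omega)\) solves \(a_{\Omega}(z,\cdot)=L\) on
    \(H^{1}(\Omega)\).
\end{assumption}

\noindent
\textbf{Two-level error.}
We now prove~\cite[Th.~1]{Parolin2025} by testing the new error against its own
component orthogonal to the coarse space.

\begin{theorem}[Parolin--Nataf]\label{th:main}
    In the setting of Section~\ref{sec:one}, let \(\tau>0\) be such that
    Assumption~\ref{hyp:coarse} holds, and put
    \(\rho:=\sigma\sqrt{k_{0}k_{1}\tau}\).
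    For every \(u^{0}\in H^{1}(\Omega)\), the iterates~\eqref{eq:twolevel}
    satisfy
    \[
        \|u-u^{n}\|_{\Omega}\leq\rho^{n}\|u-u^{0}\|_{\Omega},
        \qquad n\geq0.
    \]
    In particular, they converge to \(u\) if \(\rho<1\).
\end{theorem}
\begin{proof}
    Write \(e^{n+1}=z-z_{0}\) with \(z\perp U_{\tau}\) and
    \(z_{0}\in U_{\tau}\).
    By~\eqref{eq:model} and~\eqref{eq:twolevel}, \(a_{\Omega}(z-z_{0},\cdot)\)
    vanishes on \(U_{\tau}\).
    Assumption~\ref{hyp:coarse} with \(L=a_{\Omega}(z,\cdot)\) therefore gives
    \[
        \|e^{n+1}\|_{\Omega}\leq\sigma\|z\|_{\Omega}.
    \]

    Put \(y_{j}:=K_{j}^{*}z\).
    Since \(z\perp K_{j}X_{j}\), we have \(y_{j}\perp X_{j}\).
    The function \(K_{j}y_{j}\), and hence its gradient, vanishes almost
    everywhere outside \(D_{j}\).
    So~\eqref{eq:tail} yields
    \[
        \|y_{j}\|_{\Ot}^{2}=c_{\Omega}(K_{j}y_{j},z)
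        \leq\sqrt{\tau}\,\|y_{j}\|_{\Ot}\|z\|_{D_{j}},
    \]
    that is, \(\|y_{j}\|_{\Ot}\leq\sqrt{\tau}\,\|z\|_{D_{j}}\).

    By~\eqref{eq:error} and~\eqref{eq:twolevel}, \(z\) differs from
    \(\sum_{j}K_{j}e^{n}\) by an element of \(U_{\tau}\).
    The Cauchy--Schwarz inequality and~\eqref{eq:overlap} now give
    \begin{align*}
        \|z\|_{\Omega}^{2}
        &=\textstyle\sum_{j}c_{\Omega}(K_{j}e^{n},z)
         =\textstyle\sum_{j}c_{\Ot}(e^{n},y_{j})\\
        &\leq\sqrt{\tau}\,\textstyle\sum_{j}\|e^{n}\|_{\Ot}\|z\|_{D_{j}}
         \leq\sqrt{k_{0}k_{1}\tau}\,\|e^{n}\|_{\Omega}\|z\|_{\Omega}.
    \end{align*}
    Hence \(\|e^{n+1}\|_{\Omega}\leq\rho\|e^{n}\|_{\Omega}\), and the result
    follows by induction.
\end{proof}

\section{Comparison with earlier proofs}

\noindent
\textbf{The local step.}
Deducing compactness from a Caccioppoli inequality is customary for spectral
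multiscale spaces, see~\cite{Babuska2011,Ma2023}.
In~\cite{Parolin2025} this means expanding the two quadratic expressions
\(\operatorname{Re}b_{j}(v,\chi_{j}^{2}v)\) and \(\|\chi_{j}v\|_{\Oj}^{2}\) and
cancelling their common terms.
The identity~\eqref{eq:commutator} is linear in \(v\), and the inverse
\(B^{-1}\) that turns it into compactness is already part of the algorithm.
No energy estimate is needed.

The commutator itself is classical.
In~\cite[Lem.~4.8]{Galkowski2025} it is bounded through an integration by parts,
for Lipschitz principal coefficients.
For compactness it suffices to recognize its second term as the adjoint of the
first, so bounded coefficients are enough.
A factorization through local inverses also gives compactness
in~\cite[Lem.~5.2]{Claeys2026}, for a non-overlapping method.

Unlike the Caccioppoli computation, our argument uses the positivity of \(\mu\)
and \(\nu\) only to define the norm.
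Suppose that, in \(a_{D}\) and \(b_{j}\), they are replaced by a bounded complex
matrix field \(A\) and a bounded complex function, while \(c_{D}\) is unchanged.
If the global and local problems are well-posed and Assumption~\ref{hyp:coarse}
holds, Theorem~\ref{th:main} remains true with the same proof.
The factor \(M-M^{*}\) in~\eqref{eq:factor} just becomes
\(M_{A}-(M_{A^{*}})^{*}\), where \(M_{A}\) is the compact operator representing
\((Av\nabla\chi_{j},\nabla w)_{\Oj}\).

\smallskip
\noindent
\textbf{The global step.}
The proofs in~\cite{Nataf2025,Parolin2025} write the error propagation operator
with the oblique Galerkin projection onto \(U_{\tau}\).
They split each local error with a spectral projection, cancel the coarse part,
and bound the norm of the sum of the remainders.
The analysis in~\cite{Ma2025b} likewise builds local approximants and assembles
them.
The proof above constructs no approximant, and it uses both overlap constants in
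the same elementary way~\eqref{eq:overlap}.
It is the transpose of the usual argument: measuring the distance to a subspace
from its orthogonal complement is standard in approximation theory, see
e.g.~\cite{Pinkus1985}.

\smallskip
\noindent
\textbf{What is unchanged.}
The method, the error formula~\eqref{eq:error} and the theorem are due to
Parolin and Nataf.
Their proof and ours both use Rellich's theorem and the spectral theorem, and
both take Assumption~\ref{hyp:coarse} as a hypothesis.
We give no bound on \(\sigma\) or on the dimension of \(U_{\tau}\).
In particular, our argument does not replace the Caccioppoli inequality in the
eigenvalue decay estimates of~\cite{Ma2023}, which Theorem~\ref{th:main} does
not require.

\end{document}
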